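# Large deviations for the spacings of kernel-type $U$-empiricals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W_1\le\dots\le W_N$, $N=\binom nm$, be the ordered values of a symmetric real kernel $h$ of degree $m\ge2$ on an i.i.d. sample of size $n$. We develop large deviation theory for their spacings, assuming that $h$ has a conditional density given all but one of its arguments. Conditionally on any symmetric event of probability at least $e^{-Cn}$, averages of bounded Lipschitz functions of consecutive rescaled spacings agree asymptotically with those for $N$ independent draws from $Q^m\circ h^{-1}$, where $Q$ is a random law. Spacings statistics therefore obey a Sanov formula with no entropy term for the local arrangement of the values. This is false for $m=1$.

For nonconstant analytic kernels and bounded densities on a cube there is a dichotomy. The probability that the spacing ratios depart from their Poisson law by a small fixed $\varepsilon$ is $\exp(-\Theta(n))$ if $h$ is locally a function of a sum $a_1(x_1)+\dots+a_m(x_m)$, and $\exp(-\Theta(\varepsilon n\log n))$ otherwise. In the second case we obtain a large deviation principle for the joint empirical measure of values and spacings. We also obtain Poisson spacing ratios for every dependent sample of relative entropy $o(n\log n)$.

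*AMS 2020 subject classifications.* 60F10, 62G30, 60G55.

*Key words and phrases.* Large deviations, $U$-empirical measures, Sanov theorem, spacings, Poisson statistics, additive kernels.

## 1 Introduction

By Sanov's theorem, the empirical measure of $n$ independent observations from $P$ imitates another law $Q$ with probability roughly $\exp(-nK(Q,P))$, where $K$ is the Kullback–Leibler information. The spacings between neighbouring observations have a large deviation theory of their own. Typically they resemble those of a Poisson process (Pyke [17]). But at a cost that is again exponential in $n$, the sample can be arranged locally almost like a lattice. A rate function that accounts for spacings thus needs a second term, the entropy of the local arrangement relative to the Poisson process. See Georgii and Zessin [10] and Leblé and Serfaty [14].

Serfling and Wang [19] proved Sanov's theorem in the $\tau$ topology for the kernel-type $U$-empirical, that is, the empirical measure of all evaluations $h(X_{i_1},\dots,X_{i_m})$. They applied it to statistics built from the ordered evaluations, and stressed the value of resolving the empirical measure as finely as possible. Later work treats stronger topologies [8], singular interactions [15] and inhomogeneous weights [5]. In these results the scale on which the values are observed does not shrink with $n$. Frees [9] and Giné and Mason [11] study density estimates of the values on shrinking scales. On the scale of individual values there are Poisson limit theorems, going back to Silverman and Brown [20] and Barbour and Eagleson [2]. We know of no counterpart of Sanov's theorem on that scale.

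This paper provides one. The main finding is that for $m\ge2$ the second term of the rate function is replaced by a constraint. At exponential cost the sample can change its apparent law, but it cannot make the kernel values look locally different from an independent sample.

We now fix the setting. Let $S$ be a Borel subset of a Polish space, $P$ a law on $S$, and $h:S^m\to\mathbb R$ a symmetric measurable kernel, with $m\ge2$ fixed. Unless another joint law is specified, $X_1,\dots,X_n$ are i.i.d. with law $P$. Let $W_1\le\dots\le W_N$ be the ordered values $h(X_I)$, where $I$ runs over the $N=\binom nm$ subsets of size $m$ of $[n]=\{1,\dots,n\}$. Our basic assumption is

**(D)** For $P^{m-1}$-almost every $y$, the variable $h(X_1,y)$ has a Lebesgue density $\rho(\cdot\mid y)$.

Under (D), the law $H_Q=Q^m\circ h^{-1}$ has a density $f_Q$ whenever $Q\ll P$. Some such assumption is needed, as the ties of $h=\max(x_1,x_2)$ show. Take $\rho$ jointly measurable, with $\rho=\infty$ for exceptional $y$, and put

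$$b=n^{1/40},\qquad \Gamma=\{(x,y):|h(x,y)|\le b,\ \rho(h(x,y)\mid y)\le b\},$$

$$L_n=\min\{\log n,\,-\log P^m(\Gamma^c)\}.$$

Then $L_n\to\infty$. If $|h(X_1,Y)|$ and $\rho(h(X_1,Y)\mid Y)$, with $Y=(X_2,\dots,X_m)$, have a finite moment of some positive order, then $L_n\asymp\log n$.

For a function $\psi$ of ordered $(\ell+1)$-tuples and a configuration $\omega=\{w_1\le\dots\le w_M\}$, write

$$\Psi(\omega)=\sum_{i=1}^{M-\ell}\psi(w_i,\dots,w_{i+\ell}),\qquad T_n(\psi)=\frac{\Psi(\{W_1,\dots,W_N\})}{N-\ell}.$$

Let $\theta_n(\psi,H)$ be the expectation of the same average for $N$ *independent* observations from a law or density $H$. Call $\psi$ *admissible* if $|\psi|\le1$ and its Lipschitz constant for the norm $\sum|w_i|$ is at most $e^b$. For large $n$ this allows any polynomial magnification of the spacings.

A large deviation principle (LDP) is understood as in [19], with speed $n$ and compact level sets. The letters $c,C$ denote positive constants that may change from line to line, and $|B|$ is the Lebesgue measure of $B$.

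**Definition 1.1** A real analytic kernel is *additive* if, on some open box $B_1\times\dots\times B_m$, it equals $\Phi(a_1(x_1)+\dots+a_m(x_m))$ with $\Phi,a_1,\dots,a_m$ real analytic.

The main results are in Section 3. Under (D), Theorem 3.1 associates with every exchangeable law $\mu$ of the sample having finite relative entropy a random law $Q$ such that, for all admissible $\psi$,

$$E_\mu|T_n(\psi)-\theta_n(\psi,H_Q)|\le C(\ell+1)\,\frac{1+K(\mu,P^n)/n}{L_n}.\tag{1}$$

Theorem 3.2 deduces a Sanov formula for these statistics, again under (D) alone. Theorem 3.3 gives the joint LDP for values and spacings under a compactness hypothesis, which holds for analytic nonadditive kernels and absolutely continuous $P$. For analytic kernels and bounded densities on a cube, Theorem 3.4 shows that non-Poisson spacing ratios cost order $n$ in the additive case and order $n\log n$ otherwise. We do not determine the exact constant at speed $n\log n$. Corollary 3.1 and the examples give applications to dependent samples, including random matrix eigenvalues and perturbed lattices.

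Section 2 contains the tools. Approximate independence of a few observations does not by itself give (1), because two given evaluations are neighbours only with probability of order $n^{-m}$. We instead add the observations one at a time, in the manner of Lindeberg, and use an operator norm estimate to control where each batch of new values falls. Adding points one at a time is also the basis of the counts of Sidon sets in [13].

## 2 Preliminary results, including a smoothing inequality

### 2.1 Preliminary lemmas

We use the standard inequality

$$\nu(A)\log(1/\lambda(A))\le K(\nu,\lambda)+\log2\tag{2}$$

and its consequence

$$Q(dQ/dP>M)\le (K(Q,P)+1)/\log M,\qquad M>1.\tag{3}$$

Part (iii) of the first lemma is the conditioning argument used in correlation rounding [18] and in entropic de Finetti theorems [4].

**Lemma 2.1** *Let $(X_1,\dots,X_n)$ have an exchangeable law $\mu$ with $K(\mu,P^n)=n\kappa<\infty$. Let $\mu_j$ be the law of the first $j$ variables and $\mathcal F_j$ their $\sigma$-field. Let $Q_j$ be the conditional law of $X_{j+1}$ given $\mathcal F_j$, and put $e_j=EK(Q_j,P)$.*

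*(i) The $e_j$ are nondecreasing and $\sum_{j<n}e_j=n\kappa$. Hence $e_j\le n\kappa/(n-j)$ and $K(\mu_m,P^m)\le m\kappa$.*

*(ii) If all sections of $A\subset S^{j+1}$ in one given coordinate have $P$-measure at most $\delta<1$, then $\mu_{j+1}(A)\le(e_j+1)/\log(1/\delta)$.*

*(iii) Suppose $\kappa\le\log n$ and $n\ge16$, and put $s=\lfloor n^{1/4}\rfloor$. There is $k\le n^{3/4}$ such that, for any $s$ distinct indices exceeding $k$, the conditional law of those variables given $\mathcal F_k$ has expected total variation distance at most $Cn^{-1/8}\sqrt{\log n}$ from $Q_k^s$.*

**Proof.** We have $e_j=K(\mu_{j+1},\mu_j\times P)$, so the chain rule gives the sum in (i). Exchangeability gives $Q_j=E[Q_{j+1}\mid\mathcal F_j]$, and monotonicity follows from convexity of $K$. For (ii), move the given coordinate to the last place and apply (2).

For (iii), let $M=\lfloor\sqrt n\rfloor$. Since $e_{Ms}\le2\kappa$, some $k\in\{0,s,\dots,(M-1)s\}$ satisfies $e_{k+s}-e_k\le2\kappa/M$. The conditional law $\nu$ in question does not depend on the choice of indices, and all its marginals equal $Q_k$. Thus

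$$EK(\nu,Q_k^s)=EK(\nu,P^s)-se_k=\sum_{i<s}(e_{k+i}-e_k)\le2\kappa s/M.$$

Pinsker's inequality completes the proof. $\square$

**Lemma 2.2** *Let $|\psi|\le1$ and $g_\omega(z)=\Psi(\omega\cup\{z\})-\Psi(\omega)$.*

*(i) We have $|g_\omega|\le2\ell+1$, and $g_\omega(z)$ depends only on $z$ and the $\ell$ nearest points of $\omega$ on each side. The Lipschitz constant of $g_\omega$ is at most $\ell+1$ times that of $\psi$.*

*(ii) For densities $f,f'$ and $\ell\le N/2$, we have $|\theta_n(\psi,f)-\theta_n(\psi,f')|\le C(\ell+1)\|f-f'\|_1$.*

**Proof.** Inserting $z$ destroys at most $\ell$ blocks and creates at most $\ell+1$, all made of the stated points. Moving $z$ by $t$ moves the ordered vector by $|t|$ in the sum norm, and each coordinate lies in at most $\ell+1$ blocks. This proves (i). For (ii), couple the two samples maximally, point by point, and use (i). $\square$

**Lemma 2.3** *Let $A_1,\dots,A_p$ be i.i.d. random linear maps from an $r$-dimensional Hilbert space to a separable Hilbert space, with $\|A_i\|\le a$. Then*

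$$E\Big\|p^{-1}\sum A_i-EA_1\Big\|\le2a\sqrt{2p^{-1}\log((p+1)r)}.$$

**Proof.** By symmetrization the left side is at most $2p^{-1}E\|\sum\epsilon_iA_i\|$, with independent random signs $\epsilon_i$. Given the $A_i$, their ranges span at most $pr$ dimensions. For fixed $r'\times r$ matrices of norm at most $a$, one has $E\|\sum\epsilon_iA_i\|\le a\sqrt{2p\log(r+r')}$ by [22, Thm. 4.1.1]. $\square$

The logarithmic dependence on $r$, familiar from the Alon–Roichman theorem [1], is what lets us reach the scale of the spacings.

Assume (D). Divide $[-b,b]$ into $r=\lceil2nbe^b\rceil$ equal intervals, and let $\mathcal E\subset L^2(\mathbb R)$ be the span of their indicators. For a probability measure $G$ on $S^{m-1}$ define $A(G):\mathcal E\to L^2(P)$ by

$$(A(G)\varphi)(x)=\int 1_\Gamma(x,y)\,\varphi(h(x,y))\,G(dy).$$

The definition of $\Gamma$ gives, for every $y$ and every Borel set $B$,

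$$P\{x:(x,y)\in\Gamma,\ h(x,y)\in B\}\le b|B|.\tag{4}$$

Hence $\|A(G)\|\le\sqrt b$. For a signed measure $\sigma$ on $\mathbb R$, let $\|\sigma\|_*$ be the supremum of $|\int\varphi\,d\sigma|$ over functions with $|\varphi|\le1$ and Lipschitz constant at most $e^b$. Write $H(R,G)=(R\times G)\circ h^{-1}$.

**Lemma 2.4** *For laws $R\ll P$ on $S$ and $G,G'$ on $S^{m-1}$,*

$$\|H(R,G)-H(R,G')\|_*\le2R(dR/dP>b)+2(R\times G)(\Gamma^c)+3b\|A(G)-A(G')\|+4/n.$$

**Proof.** Let $q$ equal $dR/dP$ where this is at most $b$, and $0$ elsewhere. Let $\sigma,\sigma'$ be the images under $h$ of $1_\Gamma(qP\times G)$ and $1_\Gamma(qP\times G')$. We have $\|q\|_{L^2(P)}\le\sqrt b$. Each test function is within $1/n$, on $[-b,b]$, of an element of $\mathcal E$ of norm at most $\sqrt{2b}$. Therefore

$$\|\sigma-\sigma'\|_*\le\eta:=\sqrt2\,b\|A(G)-A(G')\|+2/n.$$

The mass missing from $\sigma$ is at most $\delta=R(dR/dP>b)+(R\times G)(\Gamma^c)$. Testing with $\varphi=1$ shows that the mass missing from $\sigma'$ is at most $\delta+\eta$. The total error is at most $2\delta+2\eta$. $\square$

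### 2.2 Analytic kernels

In this subsection $S=[0,1]^d$, and $h$ is symmetric, nonconstant and real analytic on a neighbourhood of $S^m$. Exponents $\gamma>0$ and constants may depend on $h$. If $g\not\equiv0$ is analytic near a compact cube, then on that cube

$$|\{|g|\le t\}|\le Ct^\gamma.\tag{5}$$

This follows from van der Corput's sublevel estimate (see [6]), since near each point some directional derivative of $g$, of some order, is nonzero.

Put $v_i=\nabla_{x_i}h$, and let $u_i$ be its first component. After relabelling the coordinates of $\mathbb R^d$, symmetry allows us to assume $u_i\not\equiv0$ for every $i$.

**Lemma 2.5** *If $B_y\subset\mathbb R$ depends measurably on $y\in S^{m-1}$ and $|B_y|\le t$, then $|\{(x,y):h(x,y)\in B_y\}|\le Ct^\gamma$. Condition (D) holds for every absolutely continuous $P$, and $L_n\asymp\log n$ if $P$ has a bounded density.*

**Proof.** Cut each line in the first coordinate direction into $O(1/\tau)$ segments of length at most $c\tau$. On a segment containing a point with $|u_1|>\tau$, the function $h$ is monotone with slope at least $\tau/2$ in absolute value. By (5), the measure in question is at most $C\tau^\gamma+Ct/\tau^2$. Take $\tau=t^{1/3}$.

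For almost every $y$ we have $u_1(\cdot,y)\ne0$ almost everywhere, which gives (D). For the last assertion take $B_y=\{\rho(\cdot\mid y)>b\}$, which has measure at most $1/b$ for almost every $y$. $\square$

For $m=2$ and $d=1$, part (ii) of the next lemma is a form of Christ's trilinear smoothing inequality [7], whose qualitative version is due to Joly, Métivier and Rauch [12]. The proof follows the scheme of [7]: local Fourier analysis, then a sublevel set estimate.

**Lemma 2.6** *(i) If $h$ is additive, it has a representation as in Definition 1.1 near almost every point, with $\Phi'$ and all $\nabla a_i$ nonzero.*

*(ii) If $h$ is not additive, there are $C,\gamma>0$ with the following property. For all measurable $f_i:S\to[-1,1]$, the image of $\prod f_i(x_i)\,dx$ under $h$ has a density $f$ satisfying*

$$\|f(\cdot+t)-f\|_1\le C|t|^\gamma.\tag{6}$$

**Proof.** *Step 1: an analytic test for additivity.* For $x,y\in S^m$, let $y^i$ be $y$ with $y_i$ replaced by $x_i$. Write $i'=i+1$ modulo $m$, and put

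$$\alpha_i=\frac{v_i(y^i)\,u_{i'}(y)}{u_{i'}(y^i)},\qquad U=\prod_iu_{i'}(y^i),\qquad \Omega(x,y)=|\nabla h(x)\wedge U\alpha|^2,$$

where $\alpha=(\alpha_1,\dots,\alpha_m)$. The denominators cancel, so $\Omega$ is analytic.

Suppose that functions $\xi_i$ and $\zeta$ satisfy

$$|\xi_i(z_i)-\zeta(z)v_i(z)|\le\eta\quad(1\le i\le m),\qquad 1/4\le|\zeta(z)|\le4,\tag{7}$$

at the points $z=x,y,y^1,\dots,y^m$. Then

$$\zeta(y^i)v_i(y^i)=\zeta(x)v_i(x)+O(\eta),\qquad \zeta(y)u_{i'}(y)=\zeta(y^i)u_{i'}(y^i)+O(\eta).$$

Multiplying these gives $U\alpha=(\zeta(x)/\zeta(y))U\nabla h(x)+O(\eta)$, and so

$$\Omega(x,y)\le C\eta^2.\tag{8}$$

If $h$ is additive, then (7) holds on a small box with $\eta=0$ and $\zeta$ a constant multiple of $1/\Phi'$. Hence $\Omega\equiv0$.

Conversely, let $\Omega\equiv0$, and fix an interior point $y$ with all $u_i(y)\ne0$. Regard $\alpha_i$, which depends on $x$ only through $x_i$, as a one-form in $x_i$. At $x=y$ we have $\alpha=dh$. Thus near $y$ the form $\alpha$ is a nonvanishing multiple of $dh$, and $\alpha\wedge d\alpha=0$. The component of this identity of degree two in $x_i$ and degree one in $x_{i'}$ reads $\alpha_{i'}\wedge d\alpha_i=0$. Therefore $d\alpha_i=0$. Locally $\alpha_i=da_i$, and $h$ is a function of $\sum a_i$, with the stated derivatives nonzero. This proves (i), and shows that $\Omega\not\equiv0$ in case (ii).

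In case (ii), fix measurable $\xi_i$, and let $E$ be the set of $z$ at which (7) holds for some $\zeta(z)$. By $m$ applications of the Cauchy–Schwarz inequality, the pairs $(x,y)$ whose $2^m$ coordinate mixtures all lie in $E$ have measure at least $|E|^{2^m}$. From (5) and (8) we obtain, uniformly in the $\xi_i$,

$$|E|\le C\eta^{\gamma_1}.\tag{9}$$

*Step 2: local Fourier analysis.* Let $|\varphi|\le1$ have Fourier spectrum in $\lambda/2\le|\zeta|\le2\lambda$, where $\lambda\ge1$. Then $|\varphi'|\le C\lambda$. We claim that

$$\Big|\int\varphi(h(x))\prod f_i(x_i)\,dx\Big|\le C\lambda^{-\gamma}.\tag{10}$$

Extend the $f_i$ by zero. Put $\delta=\lambda^{-2/3}$ and $M=\lambda\delta=\lambda^{1/3}$, and let $g_{i,x_i}(w)=f_i(x_i+\delta w)1_{[0,1]^d}(w)$. Let $\sigma_x$ be the image of $\prod g_{i,x_i}(w_i)\,dw$ under $w\mapsto\sum v_i(x)\cdot w_i$. Average the integral in (10) over translations by $\delta w$ and linearize $h$. Up to an error $O(\delta+\lambda\delta^2)=O(1/M)$, it becomes

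$$\int_{S^m}I(x)\,dx,\qquad I(x)=\int\varphi(h(x)+\delta t)\,\sigma_x(dt).$$

The value $I(x)$ is unchanged if $\sigma_x$ is convolved with a rescaled even Schwartz function whose transform equals $1$ on $M/2\le|\zeta|\le2M$ and vanishes outside $M/4\le|\zeta|\le4M$. The convolution has mass $O(1/M)$ outside a fixed interval. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$|I(x)|\le\frac CM+C\Big(\int_{M/4\le|\zeta|\le4M}\prod_i|\hat g_{i,x_i}(\zeta v_i(x))|^2\,d\zeta\Big)^{1/2}.$$

Each factor is at most $1$. The $i$th factor has integral at most $C/|v_i(x)|$, because the corresponding one-dimensional image of $g_{i,x_i}$ has density bounded by $C/|v_i(x)|$.

Let $0<\tau\le1$. Call $x$ *resonant* if some $\zeta$ in the range of integration makes all $|\hat g_{i,x_i}(\zeta v_i(x))|\ge\tau$. Suppose $x$ is not resonant and all $|v_i(x)|\ge\tau$. At each $\zeta$ one factor is at most $\tau^2$, and we can integrate another, since $m\ge2$. This gives $|I(x)|\le C/M+C\sqrt\tau$.

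The functions $\hat g_{i,x_i}$ are uniformly Lipschitz and bounded in $L^2$. So $\{|\hat g_{i,x_i}|\ge\tau\}$ meets at most $C\tau^{-d-2}$ unit lattice cubes. List the centres of these cubes in a fixed order, as measurable functions of $x_i$, and divide them by $M$. This covers the resonant set by $C\tau^{-m(d+2)}$ sets $E$ as in (9), with $\eta=C/M$. Applying (5) to the $u_i$ as well, we bound the left side of (10) by

$$C\big(M^{-1}+\sqrt\tau+\tau^{\gamma_2}+\tau^{-m(d+2)}M^{-\gamma_1}\big).$$

Taking $\tau$ to be a small negative power of $M$ proves (10), and we may assume $\gamma<1$.

By duality, the Littlewood–Paley piece of $f$ at frequency $\lambda=2^j$ has $L^1$ norm at most $C\lambda^{-\gamma}$. Translation by $t$ changes it by at most $C\lambda^{-\gamma}\min(1,\lambda|t|)$, and changes the low frequency part by at most $C\min(1,|t|)$. Summation gives (6). $\square$

## 3 Large deviations for spacings and related statistics

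### 3.1 Comparison with an independent sample

**Theorem 3.1** *Assume (D). Let $(X_1,\dots,X_n)$ have an exchangeable law $\mu$ with $K(\mu,P^n)=n\kappa<\infty$. There is $k\le n^{3/4}$ such that the conditional law $Q$ of $X_{k+1}$ given $X_1,\dots,X_k$ satisfies*

$$EK(Q,P)\le\frac{n\kappa}{n-k}\tag{11}$$

*and, for every $\ell<N$ and every admissible $\psi$,*

$$E|T_n(\psi)-\theta_n(\psi,H_Q)|\le C(\ell+1)\frac{\kappa+1}{L_n}.\tag{12}$$

*The constant $C$ depends only on $m$. If $\mu=R^n$, then $Q=R$.*

**Proof.** Lemma 2.1(i) gives (11). The left side of (12) is at most $2$, and $L_n\le\log n$. We may therefore assume that $n$ is large and $\kappa\le\log n$, taking $k=0$ otherwise. For the same reason we need only consider $\ell\le\log n$.

Take $k$ and $s$ from Lemma 2.1(iii), so that $Q=Q_k$. Put $\varepsilon_j=(e_j+\kappa+1)/L_n$. Every fixed negative power of $n$ is $O(\varepsilon_j)$, and

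$$\sum_{j<n}\varepsilon_j\le2n(\kappa+1)/L_n.\tag{13}$$

In Steps 1 and 2, fix $j$ with $n^{7/8}\le j\le n-n^{7/8}-1$. By (2), (3) and Lemma 2.1,

$$\mu_m(\Gamma^c)+EQ^m(\Gamma^c)+EQ_j(dQ_j/dP>b)+EQ(dQ/dP>b)\le C\varepsilon_j.\tag{14}$$

Let $\xi$ be the batch of new values $h(X_I)$ with $j+1\in I\subset[j+1]$. It has $M_j=\binom j{m-1}\le mN/n$ points.

*Step 1: the conditional mean of the batch.* Let $G_j$ be the $U$-empirical measure of order $m-1$ of $X_1,\dots,X_j$. Given $\mathcal F_j$, the mean of the empirical measure of $\xi$ is $\nu_j=H(Q_j,G_j)$. We show that

$$E\|\nu_j-H_Q\|_*\le C\varepsilon_j.\tag{15}$$

Discarding the tuples that meet $[k]$, and renormalizing, changes $G_j$ by $O(k/j)=O(n^{-1/8})$ in total variation. The resulting measure is an average of empirical measures of $p=\lfloor s/(m-1)\rfloor$ disjoint tuples with indices exceeding $k$. Given $\mathcal F_k$, each such family is i.i.d. from $Q^{m-1}$, up to the error in Lemma 2.1(iii). Apply convexity of the norm and Lemma 2.3, with $a=\sqrt b$ and $\log((p+1)r)\le Cb$. This yields

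$$E\|A(G_j)-A(Q^{m-1})\|\le Cbn^{-1/8}.\tag{16}$$

Since $b^2n^{-1/8}=n^{-3/40}$, Lemma 2.4 and (14) give

$$E\|\nu_j-H(Q_j,Q^{m-1})\|_*\le C\varepsilon_j.$$

The dependence of $Q_j$ on $G_j$ does no harm here, because (16) is an estimate in operator norm.

Next let $R$ be the empirical measure of $X_{j+1},\dots,X_{j+s}$. Then $Q_j=E[R\mid\mathcal F_j]$. By Jensen's inequality and the symmetry of $h$,

$$E\|H(Q_j,Q^{m-1})-H_Q\|_*\le E\|H(Q,R\times Q^{m-2})-H(Q,Q^{m-1})\|_*.$$

The operator $A(R\times Q^{m-2})$ is the average of the $s$ operators $A(\delta_{X_i}\times Q^{m-2})$. Lemmas 2.1(iii) and 2.3 therefore give (16) with $R\times Q^{m-2}$ in place of $G_j$. Apply Lemma 2.4 with first law $Q$ and $G=Q^{m-1}$, and use (14). This proves (15).

*Step 2: the points of a batch are separated.* Divide the line into $J=\lceil Nn^{-1/2}\rceil$ consecutive intervals, called cells, each of $H_Q$-measure $1/J$. They are determined by $\mathcal F_k$. Call a point of a batch *crowded* if another point of that batch lies in the same or an adjacent cell. We show that

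$$E\,\#\{\text{crowded points of }\xi\}\le CM_j\varepsilon_j.\tag{17}$$

The sets $I$ meeting $[k]$ form a fraction $O(n^{-1/8})$ of the batch, so fix $I$ disjoint from $[k]$. Call a cell *short* if its length is at most $n^{1/4}/J$. The other cells that meet $[-b,b]$ have total $H_Q$-measure at most $2bn^{-1/4}+2/J$. By Lemma 2.1(iii), $h(X_I)$ lies in one of them with probability $O(\varepsilon_j)$. By (14), outside a further event of probability $O(\varepsilon_j)$, we have $(X_i,X_{I\setminus\{i\}})\in\Gamma$ for all $i\in I$. Outside both events, $h(X_I)$ lies in a short cell.

For $i\in I\setminus\{j+1\}$, let $B_i$ be the union of the short cells equal or adjacent to a cell containing a point $h(X_{I'})$ of $\xi$ with $i\notin I'$. This set is a function of the variables with indices in $[j+1]\setminus\{i\}$, and

$$|B_i|\le3M_jn^{1/4}/J\le3mn^{-1/4}.$$

If $h(X_I)$ is crowded by $h(X_{I'})$ and lies in a short cell, then it lies in $B_i$ for any $i\in I\setminus I'$. By (4), the event

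$$\{(X_i,X_{I\setminus\{i\}})\in\Gamma,\ h(X_I)\in B_i\}$$

has sections in the $i$th coordinate of $P$-measure at most $3mbn^{-1/4}\le n^{-1/5}$. By Lemma 2.1(ii), its probability is $O(\varepsilon_j)$. This proves (17).

The bound (17) also holds for a batch $\xi^*$ of $M_j$ independent points from $H_Q$, since each is crowded with probability at most $3M_j/J=O(n^{-1/2})$.

*Step 3: replacement.* Put $N_j=\binom jm$. For $k\le j\le n$, complete the $N_j$ values $h(X_I)$, $I\subset[j]$, by $N-N_j$ auxiliary points, drawn independently from $H_Q$ given the sample. Let $V_j$ be the mean of $\Psi/(N-\ell)$ over these auxiliary points. Then $V_j$ is $\mathcal F_j$-measurable and $V_n=T_n(\psi)$. Lemma 2.2 gives

$$|V_k-\theta_n(\psi,H_Q)|\le C(\ell+1)k/n,\qquad |V_{j+1}-V_j|\le C(\ell+1)/n.\tag{18}$$

For $j$ in the range of Steps 1 and 2, let $\omega$ consist of the $N_j$ old values and $N-N_{j+1}$ auxiliary points. Then

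$$(N-\ell)E[V_{j+1}-V_j\mid\mathcal F_j]=E[\Psi(\omega\cup\xi)-\Psi(\omega\cup\xi^*)\mid\mathcal F_j],$$

where $\omega,\xi,\xi^*$ are conditionally independent given $\mathcal F_j$.

We have $N-N_{j+1}\ge Nn^{-1/8}$. The number of auxiliary points in a cell is thus binomial with mean at least $n^{3/8}/2$. With probability at least $1-1/n$, every cell contains at least $\ell$ of them. On that event, at least $\ell$ points of $\omega$ separate an uncrowded point from every other point of its batch. Insert the batch one point at a time. By Lemma 2.2(i), an uncrowded point $z$ contributes exactly $g_\omega(z)$. Consequently

$$\Big|\Psi(\omega\cup\xi)-\Psi(\omega)-\sum_{z\in\xi}g_\omega(z)\Big|\le2(2\ell+1)\,\#\{\text{crowded points of }\xi\}.$$

Off that event the same bound holds with $M_j$ in place of the count. The same statements apply to $\xi^*$.

Given $\mathcal F_j$ and $\omega$, the two sums of $g_\omega$ differ in mean by $M_j\int g_\omega\,d(\nu_j-H_Q)$. By Lemma 2.2(i), this is at most $(2\ell+1)M_j\|\nu_j-H_Q\|_*$ in absolute value. From (15) and (17),

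$$E\big|E[V_{j+1}-V_j\mid\mathcal F_j]\big|\le C(\ell+1)\varepsilon_j/n.$$

By (13), these terms sum to at most the right side of (12). By (18), the remaining indices $j$ contribute $O((\ell+1)n^{-1/8})$, and the martingale part of $V_n-V_k$ has $L^2$ norm $O((\ell+1)n^{-1/2})$. Together with the first bound in (18), this proves (12). $\square$

We shall often take for $\mu$ the law $P^n$ conditioned on a symmetric event $A$. Then $n\kappa=-\log P^n(A)$.

**Example 3.1** *Repulsion between kernel values.* Let $h$ take values in $[0,1]$ and satisfy (D). Put $\psi(w_0,w_1)=\min\{1,N(w_1-w_0)\}$. Up to $O(1/N)$, the statistic $T_n(\psi)$ is the length covered by the intervals $[W_i,W_i+1/N]$.

For an independent sample from any law $H$ on $[0,1]$, the mean covered length is $\int(1-(1-p(z))^N)\,dz$, where $p(z)=H([z-1/N,z])$. By concavity this is at most $1-e^{-1}+O(1/N)$. Conditioning in Theorem 3.1 gives, for large $n$,

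$$\mathbb P(T_n(\psi)\ge1-e^{-1}+\varepsilon)\le\exp(Cn-c\varepsilon nL_n).$$

For $m=1$, in contrast, $n$ uniform observations are nearly equally spaced, so that $T_n(\psi)>0.9$, with probability at least $e^{-Cn}$. Theorem 3.1 is therefore false in degree one.

### 3.2 Sanov theorems for spacings

**Theorem 3.2** *Assume (D). Let $\psi_n$ be admissible, with $\ell$ fixed, and put*

$$\lambda_n(t)=\inf\{K(Q,P):\theta_n(\psi_n,H_Q)\ge t\}.$$

*Then, for all $t$ and $\varepsilon>0$, with $p_n=\mathbb P(T_n(\psi_n)\ge t)$,*

$$-\limsup\lambda_n(t+\varepsilon)\le\liminf n^{-1}\log p_n\le\limsup n^{-1}\log p_n\le-\liminf\lambda_n(t-\varepsilon).$$

**Proof.** For the upper bound, consider a subsequence along which $\kappa_n=-n^{-1}\log p_n$ is bounded, and condition on $\{T_n(\psi_n)\ge t\}$. By (12), $\theta_n(\psi_n,H_Q)\ge t-\varepsilon$ with probability tending to one. Hence (11) gives $\kappa_n\ge(1-o(1))\lambda_n(t-\varepsilon)$.

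For the lower bound we may assume that $\lambda_n(t+\varepsilon)$ is eventually bounded. Choose $R_n$ attaining it to within $o(1)$. By (12) with $\mu=R_n^n$, the event has $R_n^n$-probability tending to one. Now apply (2). $\square$

To obtain an LDP, fix $\ell$ and let $\hat\Pi_n$ be the empirical measure of the vectors

$$\big(W_i,\ N(W_{i+1}-W_i),\dots,N(W_{i+\ell}-W_{i+\ell-1})\big),\qquad1\le i\le N-\ell.$$

For a density $f$, let $\Pi_f$ be the law of $(Z,E_1/f(Z),\dots,E_\ell/f(Z))$. Here $Z$ has density $f$, and the $E_i$ are standard exponential variables, independent of each other and of $Z$. Thus $\Pi_f$ describes points that are locally Poisson with intensity $f$.

**Theorem 3.3** *Assume (D), and suppose that $\mathcal K_c=\{f_Q:K(Q,P)\le c\}$ is relatively compact in $L^1(\mathbb R)$ for every $c<\infty$. Then $\hat\Pi_n$ satisfies the LDP in the weak topology with rate function*

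$$I(\Pi)=\inf\{K(Q,P):Q\ll P,\ \Pi=\Pi_{f_Q}\}.$$

*The hypotheses hold if $S$ is a closed cube or $\mathbb R^d$, $P$ is absolutely continuous, and $h$ is analytic on a neighbourhood of $S^m$ and not additive.*

**Proof.** The set $\{Q^m:K(Q,P)\le c\}$ is $\tau$-compact [19, Lemma 3.2], and so is its image under $h$. Thus $\mathcal K_c$ is closed, hence compact, in $L^1$. The map $f\mapsto\Pi_f$ is continuous, by dominated convergence along almost everywhere convergent subsequences. The sets $\mathcal C_c=\{\Pi_f:f\in\mathcal K_c\}$ are therefore compact, and so is $\{I\le c\}=\bigcap_{c'>c}\mathcal C_{c'}$.

Let $g$ be Lipschitz with $|g|\le1$. Then $\hat\Pi_n(g)=T_n(\psi_g)$ for a function $\psi_g$ with Lipschitz constant $O(N)$, which is admissible for large $n$. For a step density $f$, the representation of uniform spacings by exponential variables [17] gives $\theta_n(\psi_g,f)\to\Pi_f(g)$. By Lemma 2.2(ii), this convergence extends to all densities and is uniform on compact subsets of $L^1$.

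Metrize the weak topology by $\varrho(\Pi,\Pi')=\sum2^{-i}|\Pi(g_i)-\Pi'(g_i)|$, for a suitable sequence of such functions $g_i$. For exchangeable laws with bounded $\kappa_n$, (12) now gives

$$E\big[\varrho(\hat\Pi_n,\Pi_{f_Q})\,1\{K(Q,P)\le c\}\big]\to0.\tag{19}$$

Let $F$ be closed and $c<\inf_FI$. Condition on $\{\hat\Pi_n\in F\}$, along a subsequence with $\kappa_n$ bounded. Since $F$ is at positive distance from $\mathcal C_c$, (19) shows that $K(Q,P)>c$ with probability tending to one. By (11), $\liminf\kappa_n\ge c$. This proves the upper bound.

If $K(R,P)<\infty$, then (19) shows that $\hat\Pi_n\to\Pi_{f_R}$ in probability under $R^n$. The lower bound follows from (2).

For the last assertion, (D) follows from Lemma 2.5. Restrict $Q$ to the set where $|x|$, $dP/dx$ and $dQ/dP$ are at most $M$. By (2), the lost mass tends to zero as $M\to\infty$, uniformly over $K(Q,P)\le c$. For fixed $M$, the resulting image densities have a common bounded support and satisfy (6). They are relatively compact by the Kolmogorov–Riesz theorem. $\square$

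**Remark 3.1** On the measures $\Pi_f$, the rate is that of [19, Thm. 3.1(ii)] for the first marginal alone. On all other measures it is infinite. The next subsection finds the speed at which non-Poisson behaviour does occur.

### 3.3 The speed $n\log n$ and dependent observations

Ratios of spacings can be studied without knowing the local density. Fix $\ell\ge2$, and for $t\in[0,1]^{\ell-1}$ put

$$\hat F_n(t)=\frac1{N-\ell}\#\{i\le N-\ell:\ W_{i+a}-W_i\le t_a(W_{i+\ell}-W_i)\text{ for }1\le a<\ell\}.$$

For a Poisson process the corresponding distribution function is $F$, that of the order statistics of $\ell-1$ uniform variables. Let $\Delta_n=\sup_t|\hat F_n(t)-F(t)|$.

**Theorem 3.4** *Let $P$ have a bounded density on $S=[0,1]^d$. Let $h$ be symmetric, nonconstant and analytic on a neighbourhood of $S^m$. There are $c,C,\varepsilon_0>0$, depending on $P,h,\ell$, with the following properties.*

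*(i) If $h$ is not additive, then for all large $n$, uniformly in $\varepsilon>0$,*

$$\mathbb P(\Delta_n\ge\varepsilon)\le\exp(Cn-c\varepsilon n\log n).\tag{20}$$

*Moreover, for each $\varepsilon\in(0,\varepsilon_0)$ and all large $n$,*

$$\mathbb P(\Delta_n\ge\varepsilon)\ge\exp(-C\varepsilon n\log n).$$

*(ii) If $h$ is additive, then for each $\varepsilon\in(0,\varepsilon_0)$ and all large $n$,*

$$\exp(-Cn)\le\mathbb P(\Delta_n\ge\varepsilon)\le\exp(-c\varepsilon^2n).$$

**Proof.** *Upper bounds.* Fix $t$. Sandwich the indicator defining $\hat F_n(t)$ between functions $\psi^-\le\psi^+$ with values in $[0,1]$. Choose them to agree with it unless one of its defining linear forms has absolute value at most $n^{-3m-2}$, and to have Lipschitz constants $O(n^{3m+2})$. They are admissible for large $n$.

For a density $f$ on the bounded range of $h$, let $\bar f$ be its histogram on intervals of length $1/n$. Consider $N$ independent points from $\bar f$. Given the interval counts, the ratios of a block contained in one interval have distribution function exactly $F$. Only $O(n)$ blocks meet two intervals, and $N\ge cn^2$. Also $\bar f\le n$, so the probability that any triple of points makes a defining form as small as $n^{-3m-2}$ is $O(1/n)$. By Lemma 2.2(ii), uniformly in $t$,

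$$|\theta_n(\psi^\pm,f)-F(t)|\le C\|f-\bar f\|_1+C/n.\tag{21}$$

Take $f=f_P$ and $\mu=P^n$. Then (12) and (21) give $\hat F_n(t)\to F(t)$ in mean. Since $F$ is continuous, $E\Delta_n\to0$. Changing one observation changes at most $mN/n$ values, and hence changes $\Delta_n$ by $O(1/n)$. The bounded differences inequality [16] gives the upper bound in (ii).

Now let $h$ be nonadditive, and put $\alpha=\gamma/(2m)$, with $\gamma$ from (6). Restrict $Q$ to $\{dQ/dP\le n^\alpha\}$. From (3) and (6),

$$\|f_Q-\bar f_Q\|_1\le2m\,Q(dQ/dP>n^\alpha)+Cn^{\alpha m-\gamma}\le C\frac{K(Q,P)+1}{\log n}.$$

Condition on $\{\hat F_n(t)-F(t)\ge\varepsilon\}$. Use (11), (12) and (21) for $\psi^+$, together with $L_n\asymp\log n$. We obtain $\varepsilon\le C(\kappa+1)/\log n$, so the event has probability at most $\exp(n-c\varepsilon n\log n)$. The opposite deviation is treated with $\psi^-$. A union bound over a grid of mesh $1/n$, with monotonicity of $\hat F_n$ and the Lipschitz property of $F$, gives (20).

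*Lower bounds.* Write $s_i=W_{i+1}-W_i$. We have $F(\eta,1,\dots,1)\le\ell\eta$. Thus, if at least $\beta N$ indices satisfy $s_i\le\eta s_{i+1}$, then

$$\Delta_n\ge\beta-\ell\eta-o(1).\tag{22}$$

For (i), let $0<\alpha<1/8$ and $r=\lceil\alpha n\rceil$. Divide $S$ into $n^{Ad}$ equal cubes, where $A$ is a large integer. Condition on $X_{n-r+i}$ lying in the same cube as $X_i$, for every $i\le r$. By the Cauchy–Schwarz inequality, this has probability at least $n^{-Adr}$.

Conditionally, $X_1,\dots,X_{n-r}$ are independent with uniformly bounded densities. By Lemma 2.5 and a union bound, if $A$ is large enough, their kernel values are at least $n^{1-A}$ apart with probability tending to one. The choice of $A$ does not depend on $\alpha$.

Ignore the $O(N/n)$ tuples containing both members of a pair, which affects $\hat F_n$ by $O(1/n)$. The remaining values form clusters of diameter $O(n^{-A})$ around the separated values. At least $r\binom{n-2r}{m-1}\ge c\alpha N$ clusters have two or more points. In each of these, except possibly the rightmost, the last spacing satisfies $s_i\le Cs_{i+1}/n$. By (22), $\Delta_n\ge c\alpha/2$ for large $n$. Take $\alpha$ proportional to $\varepsilon$.

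For (ii), Lemma 2.6(i) provides small boxes $B_i$ with $P(B_i)>0$ and $h=\Phi(\sum a_i)$ on their product. We may assume that $|\Phi'|$ is bounded above and below, and that $a_i$ maps the restriction of $P$ to $B_i$ to a measure with bounded density. Let $\delta=C_0/N$ and $0<\eta<1/(2m)$, and put

$$B_i'=\{x\in B_i:a_i(x)\in\delta\mathbb Z+[0,\eta\delta]\}.$$

By the Riemann–Lebesgue lemma for periodic functions, $P(B_i')\to\eta P(B_i)$. Split the sample into $m$ nearly equal groups, and condition on group $i$ lying in $B_i'$ for every $i$. This has probability at least $e^{-C(\eta)n}$. In the rest of the proof, constants do not depend on $\eta$, and $n$ is large.

The labels $\lfloor a_i(X)/\delta\rfloor$ of the observations are conditionally independent, and each takes any given value with probability at most $C\delta$. At least $c_1N$ tuples have one member in each group. Let $r(j)$ count those with label sum $j$. Only $O(1/\delta)$ sums are possible, so we can fix $C_0$ to make their number at most $c_1N/2$. Then $\sum_{r(j)\ge2}r(j)\ge c_1N/2$.

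Two distinct tuples have equal sums with probability at most $C\delta$. Hence $\sum r(j)^2\le CN$ with probability at least $1/2$. On that event the Cauchy–Schwarz inequality shows that $r(j)\ge2$ for at least $c_2N$ values of $j$.

Each such $j$ gives an interval $\Phi([j\delta,(j+m\eta)\delta])$ containing two of the $W_i$. These intervals have length at most $C\eta/N$ and are at least $c/N$ apart. Choose a spacing inside each, with indices $i_1<i_2<\cdots$. For at least $c_2N/2$ values of $p$ we have $i_{p+1}-i_p\le L:=3/c_2$. For such $p$, the spacings $s_{i_p},\dots,s_{i_{p+1}-1}$ begin with one of size at most $C\eta/N$ and include one of size at least $c/(LN)$. If $\eta$ is small, two consecutive ones therefore satisfy $s_i\le(C\eta)^{1/L}s_{i+1}$. Fix $\eta$ small enough that (22) gives $\Delta_n\ge c_2/4$. $\square$

**Corollary 3.1** *Under the assumptions of Theorem 3.4(i), for all large $n$ and every law $\mu$ of $(X_1,\dots,X_n)$,*

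$$E_\mu\Delta_n\le C\,\frac{n+K(\mu,P^n)}{n\log n}.$$

*In particular $\Delta_n\to0$ in probability whenever $K(\mu_n,P^n)=o(n\log n)$. For no $\delta>0$ does the bound $K(\mu_n,P^n)\le\delta n\log n$ suffice.*

**Proof.** Put $\lambda=(c/2)n\log n$. Integrating (20) gives $Ee^{\lambda\Delta_n}\le1+e^{Cn}$ under $P^n$. Now use the entropy inequality $\lambda E_\mu\Delta_n\le K(\mu,P^n)+\log Ee^{\lambda\Delta_n}$. For the last assertion, condition on $\{\Delta_n\ge\varepsilon\}$ with $\varepsilon$ small, and use the lower bound in Theorem 3.4(i). $\square$

**Example 3.2** *Location and spread kernels.* The Walsh average $(x_1+x_2)/2$ and the variance kernel $(x_1-x_2)^2/2$ on the line are additive, so the speed in Theorem 3.4 is $n$.

For an additive kernel, $\nabla_{x_1}h$ spans a line that locally depends only on $x_1$. When $d=1$, the ratio $\partial_1h/\partial_2h$ is locally a product of a function of $x_1$ and a function of $x_2$. The following kernels fail these tests, and so have speed $n\log n$:

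- the squared distance $|x_1-x_2|^2$ in dimension $d\ge2$;
- the sample variance of $m\ge3$ real observations;
- the form $x_1^2+x_1x_2+x_2^2$.

**Example 3.3** *Dependent samples.* Let $P$ be uniform on the cube, and let $h$ be any symmetric analytic nonadditive kernel. Corollary 3.1 gives Poisson spacing ratios for the kernel values in each of the following models.

(i) *Determinantal projection processes* of $n$ points with intensity at most $Cn$. By Hadamard's inequality the joint density is at most $(Cn)^n/n!$, so the relative entropy is $O(n)$.

(ii) *The circular $\beta$-ensemble* on $[0,1)$, for any fixed $\beta>0$. Its unnormalized density is at most $n^{\beta n/2}$, and its normalizing constant is $(\beta n/2)!/((\beta/2)!)^n$. The relative entropy is again $O(n)$.

(iii) *Perturbed lattices.* Divide $S$ into $n$ equal cubes. In each, place one point independently and uniformly in the concentric cube whose side is $\sigma_n$ times as large. After random labelling, the relative entropy is at most $n+dn\log(1/\sigma_n)$. Perturbations of relative size $\sigma_n=n^{-o(1)}$ therefore suffice. This is a randomized form of the prediction of Berry and Tabor [3], with only $n$ perturbed points for $N$ levels. It says nothing about the unperturbed lattice.

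**Example 3.4** *Sums modulo one.* Theorem 3.1 also applies to additive kernels with dependent data. Let $P$ be uniform on $[0,1)$ and $h=x_1+\dots+x_m \bmod 1$. Suppose that the sample is exchangeable, has relative entropy $O(n)$, and satisfies

$$\max_{1\le p\le n^{m+1}}\Big|n^{-1}\sum_je^{2\pi ipX_j}\Big|\to0\quad\text{in probability}.\tag{23}$$

Then $\hat\Pi_n\to\Pi_1$ in probability, where $1$ denotes the uniform density.

To see this, note that $Q$ is the conditional mean of the empirical measure of $X_{k+1},\dots,X_n$. Hence $\eta_n=\max_{1\le p\le n^{m+1}}|\hat Q(p)|\to0$ in mean. Let $\varphi_n$ be the Fejér kernel of degree $n^{m+1}$. In $H_Q=Q^{*m}$, restrict one factor to $\{dQ/dP\le M\}$. Parseval's identity gives

$$\|H_Q*\varphi_n-1\|_1\le\eta_n\sqrt M+2Q(dQ/dP>M).$$

By (3) and (11), the left side tends to zero in mean. Convolution with $\varphi_n$ moves a point by more than $n^{-m-1/2}$, or across the endpoints, with probability $o(1)$. For $\psi_g$ as in the proof of Theorem 3.3, Lemma 2.2 therefore gives $\theta_n(\psi_g,H_Q)-\theta_n(\psi_g,1)\to0$ in mean. The assertion follows from (12).

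For example, take the eigenangles of a Haar unitary matrix $U$. For $w\ge0$, the expectation $E\prod w(X_j)$ is a Toeplitz determinant, which is at most $(\int w)^n$ by Hadamard's inequality. Thus the exponential bounds for independent variables apply, and they give (23). The eigenangles of each fixed exterior power $\bigwedge^mU$, $m\ge2$, therefore have asymptotically Poisson spacings. For the tensor product of two independent Haar unitary matrices, Poisson statistics were proved by Tkocz et al. [21].
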